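\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,stmaryrd}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sym}{\mathfrak S}
\newcommand{\Alt}{\mathfrak A}
\newcommand{\set}[1]{\llbracket #1\rrbracket}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{Limits of group averaging:\\ log-concave targets and the exponent $2/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
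\maketitle

\begin{abstract}
Choi and Wang showed that averaging a Markov kernel over a symmetry group of its target never lowers the multiplicative spectral gap. We determine, up to logarithmic factors, how large the improvement can be for the Langevin kernel of a log-concave target on $\R^d$, when the group $G$ consists of isometries that preserve the target. If $G$ is finite, every average multiplies the gap by at most $C\min\{a(G),d\}^{2/5}(1+\log d)^C$, where $a(G)$ is the largest degree of an alternating section of $G$. For each $n\le d$ we construct a target on which the symmetric group of degree $n$ multiplies the gap by at least $cn^{2/5}$. In this setting, therefore, finite solvable groups of any order gain at most a power of $\log d$, the best finite groups gain $d^{2/5+o(1)}$, and the best compact groups gain order $d$. The proofs use the classification of finite simple groups and the Kannan--Lov\'asz--Simonovits inequality.
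\newline
\textbf{Keywords}: Markov chains, group averaging, spectral gap, log-concave measures, Langevin diffusion, finite linear groups, order statistics
\newline
\textbf{AMS 2020 subject classification}: 20C15, 20B15, 52A40, 60E15, 60J22, 65C40
\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks how much a sampler can gain from the symmetries of its target. Let $P$ be a $\pi$-stationary Markov kernel and let $G$ be a compact group whose action preserves $\pi$. Choi and Wang \cite{CW} study the kernels
\[
P_{da}(G,\nu)=\E_{(g,h)\sim\nu}(U_gPU_h),\qquad U_g[f](x)=f(gx),
\]
where $\nu$ is a probability measure on $G\times G$. Write $\gamma(P)=1-\|P\|_{2\to2}$ for the multiplicative spectral gap. They prove that $\gamma(P_{da})\ge\gamma(P)$. They also prove that the best $\nu$ is the product of two Haar measures, which gives the kernel $(P_{la})_{ra}$, and that the gap of this kernel is monotone in $G$ \cite[Theorem 3.2, Corollaries 3.1 and 3.2]{CW}. These results do not say how fast the gap can grow with $G$, or which groups are worth using.

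For multimodal targets there is no limit, since a group of order two can already gain an exponential factor \cite[Section 7.3]{CW}. We consider the standard setting without energy barriers. The target $\pi$ is log-concave on $\R^d$, the kernel $P$ is that of the Langevin diffusion, and $G$ is a group of isometries preserving $\pi$. We call the supremum of $\gamma(P_{da})/\gamma(P)$, over $\nu$ and the time step, the \emph{gain} $R(\pi,G)$. For finite $G$, the gain turns out to be controlled by
\[
a(G):=\max\{m:\ \text{the alternating group }\Alt_m\text{ is a quotient of a subgroup of }G\}.
\]

\paragraph{Contributions and organization.} All statements below refer to this setting.
\begin{itemize}[leftmargin=2em]
\item \textbf{Compact groups.} In Section \ref{sec:prelim} we express the gain through Poincar\'e constants and record the elementary bound $R(\pi,G)\le Cd$.

\item \textbf{Slow observables for an arbitrary finite group.} Section \ref{sec:diffuse} produces a slow invariant function from any statistic that is not too concentrated and has few translates under $G$. Section \ref{sec:groups} proves a dichotomy for finite orthogonal groups which always supplies such a statistic.

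\item \textbf{A universal limit on the improvement.} Our main result, Theorem \ref{thm:main}, states that
\[
R(\pi,G)\le C\min\{a(G),d\}^{2/5}(1+\log d)^C
\]
for every finite $G$. In particular, a finite solvable group gains at most a power of $\log d$. For general finite $G$, the gain is at most $(\log 2|G|)^{2/5}$ times a power of $\log d$.

\item \textbf{Matching examples.} In Section \ref{sec:examples} we construct, for each $n\le d$, a target with $R(\pi,\Sym_n)\ge cn^{2/5}$. So the exponent $2/5$ cannot be lowered. The bound for compact groups is attained, up to a constant, by $\mathrm{SO}(d)$. We also transfer the upper bounds to the proximal sampler.
\end{itemize}

We do not remove the logarithmic factor in Theorem \ref{thm:main}, except for the full group of coordinate permutations. Invariance of $\pi$ is used throughout, so the results do not cover the state-dependent averaging of \cite[Section 6.2]{CW}.

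\subsection{Related works}

The choice of the group on a finite state space is studied by Choi, Lim and Wang \cite{CLW}. Bandeira, Chen and R\"odder \cite{BCR} bound the gap of orbit-symmetrized chains from below, using Poincar\'e inequalities restricted to invariant functions. We bound such a restricted gap from above, uniformly over targets and groups.

In convex geometry, Barthe and Cordero-Erausquin \cite{BC} use symmetries to bound variances under log-concave measures. The closest comparison of invariant and unrestricted spectra that we know is due to Barthe and Klartag \cite[Theorem 3]{BK}. For $G=\{\pm I\}$ they show that the gap on even functions is at most the $(d+1)$st min-max value on odd functions. The radial and full gaps of rotation-invariant measures are compared in \cite{BJM}, and our example for $\mathrm{SO}(d)$ is a standard computation of that kind.

Bounds that are uniform over finite groups are known for the round sphere. Green \cite{Green} bounds the width of finite transitive sets, and Gorodski, Lange, Lytchak and Mendes \cite{GLLM} prove a dimension-free diameter gap for quotients. See also \cite{Sphere} on the first invariant eigenvalue. There the measure is fixed. Here it may be adapted to the group, and Theorem \ref{thm:example} shows that no dimension-free bound survives. Our use of systems of imprimitivity and of the generalized Fitting subgroup follows Collins \cite{Collins} and Green \cite{Green}.

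The exponent comes from balancing fluctuations against convexity on windows of $n^{4/5}$ order statistics. The same balance gives the rate $n^{-2/5}$ for estimating a convex function \cite{GJW}. We also borrow two devices. Invariants of the form $\max_h\ip{hx}{v}$ are the max filters of \cite{CIMP}. Writing nonnegative coordinates as squared moduli, in order to obtain weighted Poincar\'e inequalities, is an idea from \cite{Kla13}.

\subsection{Notations}

The letters $c,C$ denote positive universal constants that may change from line to line. We put $\set n=\{1,\dots,n\}$, and write $\Sym_n$ and $\Alt_n$ for the symmetric and alternating groups. For $y\in\R^n$, the vector $y^\uparrow$ is its nondecreasing rearrangement. The map $y\mapsto y^\uparrow$ is $1$-Lipschitz for the Euclidean norm $|\cdot|$. Matrix norms are operator norms, and $\|\cdot\|_{2\to2}$ is the operator norm on the mean-zero functions in $L^2(\pi)$. A measure is \emph{isotropic} if it is centered and has identity covariance.

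\section{Preliminaries}\label{sec:prelim}

Throughout, $\pi$ has a log-concave density $\pi(x)$ on $\R^d$, $X\sim\pi$, and $G$ is a compact group of isometries preserving $\pi$. Since $G$ fixes the barycenter, we may translate so that $G\le\mathrm O(d)$.

\subsection{The gain of averaging}

Define
\[
\lambda_G(\pi):=\inf_f\frac{\int|\nabla f|^2\,d\pi}{\Var_\pi f},\qquad
R(\pi,G):=\frac{\lambda_G(\pi)}{\lambda(\pi)}.
\]
The infimum runs over $G$-invariant Lipschitz functions of positive variance, and $\lambda(\pi)$ is its value for the trivial group. Let $(P_t)_{t>0}$ be the Langevin semigroup, whose Dirichlet form is $\int|\nabla f|^2d\pi$.

\begin{proposition}\label{prop:gain}
For $P=P_t$, every $\nu$ and every $j\ge1$,
\[
\gamma(P_{da}(G,\nu))\le R(\pi,G)\,\gamma(P),\qquad
\|P_{da}(G,\nu)^j\|_{2\to2}\ge e^{-jt\lambda_G(\pi)}.
\]
Moreover, $\gamma((P_{la})_{ra})/\gamma(P)\to R(\pi,G)$ as $t\to0$.
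\end{proposition}

\begin{proof}
The kernel $P$ commutes with every $U_g$. Hence $P_{da}$ agrees with $P$ on the space of invariant mean-zero functions. This space is preserved by $P$, and $P^j$ has norm $e^{-jt\lambda_G}$ on it. This proves the second inequality, and it gives
\[
\frac{\gamma(P_{da})}{\gamma(P)}\le\frac{1-e^{-t\lambda_G}}{1-e^{-t\lambda}}\le\frac{\lambda_G}{\lambda}.
\]
The kernel $(P_{la})_{ra}$ annihilates the orthogonal complement of the invariant functions. For this kernel the first step is therefore an equality.
\end{proof}

\subsection{Facts on log-concave measures}

By Pr\'ekopa's theorem, log-concavity is preserved by linear images and convolutions. It is also preserved by restriction to a convex set. We use the following further results.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item\label{F1} Let $T$ have a log-concave density $q$ on $\R$ and variance $\sigma^2$. Then $\sigma\|q\|_\infty\le1$, $\Prob(T\ge\E T)\ge1/e$ and $(\E|T|^3)^{1/3}\le C\E|T|$ \cite[Section 5]{LV}. Also $\lambda(q)\ge1/(12\sigma^2)$ \cite{Bobkov}.
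\item\label{F2} An isotropic log-concave density on $\R^D$ satisfies $\sup\pi\le e^D\pi(0)$ \cite{Fradelizi}, and $\pi(x)\ge2^{-D}\pi(0)$ for $|x|\le1/9$ \cite[Theorem 5.14]{LV}.
\item\label{F3} If $\Psi$ is smooth with positive definite Hessian, then $\Var f\le\E\ip{(\nabla^2\Psi)^{-1}\nabla f}{\nabla f}$ under the probability density proportional to $e^{-\Psi}$ \cite{BL}.
\item\label{F4} The Kannan--Lov\'asz--Simonovits inequality holds: $\lambda(\pi)\ge c/\|\Cov\pi\|$ for every log-concave $\pi$. See \cite[Theorem 1.1]{BKL} and \cite{BaKa}.
\end{enumerate}
The proofs of \ref{F4} are recent preprints. One may use instead the published bound $\lambda(\pi)\ge c/((1+\log d)\|\Cov\pi\|)$ of \cite{Kla23}. This leaves Theorem \ref{thm:main} unchanged and costs one logarithm in the other estimates of $R$.

Call a measure \emph{regular} if it is the convolution of a log-concave measure with $\mathcal N(0,\varepsilon I)$ for some $\varepsilon>0$. Its density is then $e^{-\Phi}$, where $\Phi$ is smooth and convex with bounded Hessian. This justifies the integrations by parts below. Orthogonal projections of regular measures are regular.

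\begin{lemma}[Reduction]\label{lem:reduce}
Consider an upper bound on $\lambda_G(\pi)\|\Cov\pi\|$ by a nondecreasing function of $d$ or, for finite groups, of $d$ and $a(G)$. If it holds whenever $\pi$ is regular and isotropic and $G$ is irreducible, then it holds in general.
\end{lemma}

\begin{proof}
The covariance commutes with $G$, so its top eigenspace contains an irreducible subspace. Pass to the marginal on this subspace and to the quotient of $G$ acting on it. This preserves $\|\Cov\pi\|$, does not increase $d$ or $a(G)$, and does not decrease $\lambda_G$.

Next, let $Z$ be an independent standard Gaussian. If $f$ is invariant, so is $x\mapsto\E f(x+\sqrt\varepsilon Z)$. The law of total variance and the Gaussian Poincar\'e inequality therefore give
\[
\lambda_G(\pi*\mathcal N(0,\varepsilon I))^{-1}\le\varepsilon+\lambda_G(\pi)^{-1}.
\]
Apply the assumed bound to the rescaled convolution and let $\varepsilon\to0$.
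\end{proof}

\begin{proposition}[Compact groups]\label{prop:compact}
We have $\lambda_G(\pi)\|\Cov\pi\|\le Cd$, and hence $R(\pi,G)\le Cd$.
\end{proposition}

\begin{proof}
We may take $\pi$ isotropic. Put $\delta=1/(4d)$. By log-concavity and \ref{F2},
\[
(1-\delta)^d\pi((1-\delta)x)\ge(1-\delta)^de^{-\delta d}\pi(x)\ge\pi(x)/2 .
\]
So $X$ and $(1-\delta)X$ are within total variation distance $1/2$. Let $\mu$ and $\sigma^2$ be the mean and variance of $|X|$, and let $J=[\mu-3\sigma,\mu+3\sigma]$. Then $|X|$ lies in $J$ with probability at least $8/9$, and in $(1-\delta)J$ with probability at least $8/9-1/2$. The two intervals must meet, so $6\sigma\ge\delta\mu$. As $\mu^2+\sigma^2=d$, we get $\sigma^2\ge c/d$. The test function $|x|$ gives the first claim, and \ref{F4} gives the second.
\end{proof}

\section{Diffuse statistics and the invariant spectral gap}\label{sec:diffuse}

A Lipschitz function that is invariant under a general finite group can be very concentrated, and it is hard to write down one that is not. We work instead with statistics that are only invariant under a subgroup of small index, or nearly so.

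\begin{definition}
A random vector $F\in\R^k$ is \emph{$\rho$-diffuse} if $d_{TV}(F,F+te_j)\le|t|/\rho$ for all $t\in\R$ and $j\in\set k$.
\end{definition}

This property passes to subvectors and to weak limits. A unimodal density $q$ is within total variation distance $|t|\|q\|_\infty$ of its translate by $t$. So $F$ is $\rho$-diffuse if the following holds for every $j$:
\begin{equation}\label{eq:criterion}
\begin{gathered}
\text{given some $\sigma$-field containing the other coordinates,}\\
\text{$F_j$ has a log-concave density $q$, and $\E\|q\|_\infty\le1/\rho$.}
\end{gathered}
\end{equation}
Adding an independent uniform point of $[0,\rho/(4k)]^k$ changes the law of a $\rho$-diffuse vector by at most $1/4$ in total variation. Hence, for Borel sets $E$,
\begin{equation}\label{eq:smallball}
\Prob(F\in E)\le\tfrac14+(4k/\rho)^k\operatorname{vol}(E).
\end{equation}

\subsection{From a diffuse statistic to a slow invariant function}

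\begin{lemma}\label{lem:cover}
Let $\pi$ be isotropic and $G$ finite. Let $F:\R^d\to\R^k$ have $1$-Lipschitz coordinates, and let $F(X)$ be $\rho$-diffuse. Put $r=\rho/(512k^3)$. Suppose there are $g_1,\dots,g_N\in G$, with $N\le k^{2k}$, such that for each $g\in G$ some $g_i$ satisfies
\[
\|F(gx)-F(g_ix)\|_\infty\le\frac{r|x|}{3\sqrt d}\qquad\text{for all }x.
\]
Then $\lambda_G(\pi)\le Ck^8/\rho^2$.
\end{lemma}

\begin{proof}
For $z\in r\mathbb Z^k$ let $J_z=z+(-r,r)^k$ and $J'_z=z+(-2r,2r)^k$. Call $z$ \emph{heavy} if $\Prob(F(X)\in J'_z)>1/(4N)$, and \emph{light} otherwise. Each point lies in at most $4^k$ of the cubes $J'_z$, so at most $4^{k+1}N$ points $z$ are heavy. By \eqref{eq:smallball},
\[
\Prob\Big(F(X)\in\bigcup_{z\text{ heavy}}J_z\Big)\le\frac14+4\Big(\frac{32k^3r}{\rho}\Big)^k\le\frac12 .
\]
We now use the usual IMS localization. Fix a smooth $\chi$ that vanishes outside $(-1,1)$ and satisfies $\sum_{i\in\mathbb Z}\chi(t-i)^2=1$. Put $u_z(x)=\prod_j\chi((F_j(x)-z_j)/r)$. Then $\sum_zu_z^2=1$, and $\sum_z|\nabla u_z|^2\le Ck^2/r^2$ by Cauchy--Schwarz. The previous display gives $\sum_{z\text{ light}}\int u_z^2d\pi\ge1/2$. So for some light $z$, the function $u=u_z$ is nonzero in $L^2(\pi)$ and
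\[
\int|\nabla u|^2d\pi\le Ck^2r^{-2}\int u^2d\pi .
\]
Let $f(x)=(\sum_{g\in G}u(gx)^2)^{1/2}$. This function is Lipschitz and invariant, with
\[
\int f^2d\pi=|G|\int u^2d\pi,\qquad \int|\nabla f|^2d\pi\le|G|\int|\nabla u|^2d\pi .
\]
If $f(x)\ne0$ and $|x|\le3\sqrt d$, then $F(g_ix)\in J'_z$ for some $i$. Since $z$ is light and $\pi$ is invariant, $\pi(f\ne0)\le1/4+1/9<1/2$. By Cauchy--Schwarz, $\Var_\pi f\ge\frac12\int f^2d\pi$. Hence $\lambda_G\le Ck^2/r^2$.
\end{proof}

\subsection{Lengths of projections}

\begin{lemma}\label{lem:radial}
Let $X$ be regular and isotropic in $\R^D$, and let $W\ne0$ be a subspace. Write the projection onto $W$ as $X_W=r\omega$, with $r=|X_W|$. Given $\omega$ and $X_{W^\perp}$, the variable $r$ has a log-concave density $q$, and $\E\|q\|_\infty\le CD$.
\end{lemma}

\begin{proof}
Let $e^{-\Phi}$ be the density of $X$ and $s=\dim W$. Then $q(r)\propto r^{s-1}e^{-\Phi}$, and
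\[
\E\|q\|_\infty\le\E\int_0^\infty|q'|\le\E\frac{s-1}{r}+\E|\nabla\Phi|\le2\,\E|\nabla\Phi|.
\]
The last step is trivial for $s=1$. For $s\ge2$ it follows from $\int_0^\infty q'=0$. For $|w|\le1/9$, convexity and \ref{F2} give $\ip{\nabla\Phi(x)}{w-x}\le\Phi(w)-\Phi(x)\le CD$. Maximizing over $w$ yields $|\nabla\Phi(x)|\le9\ip{\nabla\Phi(x)}x+CD$. Finally, $\E\ip{\nabla\Phi(X)}X=D$.
\end{proof}

\subsection{Order statistics}

The exponent $2/5$ enters in this subsection. We begin with a one-dimensional estimate.

\begin{lemma}\label{lem:oneD}
Let $S_1,S_2,S_3$ be affine functions on $\R$ with slopes in $[-1,1]$, and let $\ell\ge1$. Let $q\propto(S_1S_2S_3)^{\ell-1}e^{-\phi}$ be a probability density on the interval where all three are positive, with $\phi$ convex and $C^1$. Put $\eta_1=\int|\phi'|q$ and $\eta_2=\sum_b\int q/S_b$. Then
\[
\|q\|_\infty\le C(\eta_1+\sqrt\ell\,\eta_2).
\]
\end{lemma}

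\begin{proof}
Let $\mu$ and $\sigma^2$ be the mean and variance. By \ref{F1} it suffices to bound $1/\sigma$, so we may assume $10\sigma\eta_2\le1$. Jensen's inequality gives $\sum_b1/S_b(\mu)\le\eta_2$. Hence $S_b\ge S_b(\mu)/2$ on $J=[\mu-5\sigma,\mu+5\sigma]$. The function $A=(\ell-1)\sum_bS_b'/S_b$ then satisfies $|A-A(\mu)|\le10\ell\sigma\eta_2^2$ on $J$. After a reflection we may assume $A(\mu)\ge0$, so that
\[
q'=(A-\phi')q\ge-(10\ell\sigma\eta_2^2+|\phi'|)\,q\qquad\text{on }J.
\]
By Chebyshev's inequality, $q\ge3/(16\sigma)$ at some point of $[\mu-2\sigma,\mu+2\sigma]$, and $q\le1/(12\sigma)$ at some point of $[\mu+2\sigma,\mu+5\sigma]$. Integrating between these points gives $5/(48\sigma)\le10\ell\sigma\eta_2^2+\eta_1$, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:order}
Let $Y$ be an exchangeable log-concave vector in $\R^n$, with $n\ge C$ and $\Delta:=\E|Y_1-Y_2|>0$. There are $M\ge cn^{1/5}$ unit vectors $u_1,\dots,u_M$ such that $(\ip{u_j}{Y^\uparrow})_{j\le M}$ is $c\Delta n^{-1/5}$-diffuse.
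\end{proposition}

\begin{proof}
The $u_j$ will come from a finite list depending only on $n$. By adding a small Gaussian and passing to a subsequence, we may therefore assume that $Y$ is regular. Scale so that $\Delta=1$.

\emph{Step 1: a concave sequence.} Let $e^{-\Phi}$ be the density of the projection of $Y$ onto $\mathbf 1^\perp$, and extend $\Phi$ to be constant along $\mathbf 1$. The spacings $D_i=Y^\uparrow_{i+1}-Y^\uparrow_i$ have a log-concave density on $[0,\infty)^{n-1}$. It is proportional to $e^{-\Phi(y)}$, where $y=(0,D_1,D_1+D_2,\dots)$. Put
\[
p_i=\sum_{j>i}\partial_j\Phi(y)\quad(0\le i\le n),\qquad p_*=\max_ip_i .
\]
Then $p_0=p_n=0$, and $p_i=\partial\Phi/\partial D_i$ for the other indices. Since $\Phi$ is symmetric and convex, $\partial_j\Phi(y)$ is nondecreasing in $j$. So the sequence $(p_i)$ is concave and nonnegative, and $p_i\ge p_*\,i(n-i)/n^2$.

Integration by parts shows that $\E p_i$ is the density of $D_i$ at $0$. A log-concave density has a nondecreasing hazard rate, so $\E D_i\le1/\E p_i$. Therefore
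\[
1=\Delta=\binom n2^{-1}\sum_{i=1}^{n-1}i(n-i)\,\E D_i\le\frac{2n}{\E p_*},
\]
that is, $\E p_*\le2n$.

\emph{Step 2: windows on which $p$ is nearly affine.} Let $\ell=\lceil n^{4/5}\rceil$. Fix $\lfloor n/(11\ell)\rfloor$ disjoint windows in $[n/4,3n/4]$, each made of $5\ell$ consecutive integers. For a window $I$ put
\[
\kappa_I=\sum_{i\in I}(2p_i-p_{i-1}-p_{i+1})\ge0 .
\]
By concavity, the increments of $p$ that occur here lie in $[-4p_*/n,4p_*/n]$. So $\sum_I\kappa_I\le8p_*/n$, and $\sum_I\E\kappa_I\le16$. At least half of the windows thus satisfy $\E\kappa_I\le C\ell/n$, and we keep only these. On $I$, the sequence $p$ exceeds its chord by an amount in $[0,5\ell\kappa_I]$.

Split a kept window into consecutive blocks $I_1,\dots,I_5$ of length $\ell$. Let $w_i$ equal $1$ on $I_3$ and $0$ outside $I_2\cup I_3\cup I_4$, with linear interpolation in between. Put
\[
f_I=\sum_iw_iD_i=\sum_i(w_{i-1}-w_i)Y_i^\uparrow .
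\]
The coefficient vector on the right has squared norm $2/(\ell+1)$. The $u_j$ are the normalized coefficient vectors of the kept windows.

\emph{Step 3: moving one window.} For $b\in\{1,3,5\}$ and $i\in I_b$, let
\[
S_b=\sum_{i\in I_b}D_i,\qquad\omega_i=D_i/S_b,\qquad
\bar\imath_b=\sum_{i\in I_b}i\,\omega_i,\qquad\bar p_b=\sum_{i\in I_b}p_i\,\omega_i .
\]
Define $\alpha\in(0,1)$ by $\bar\imath_3=\alpha\bar\imath_1+(1-\alpha)\bar\imath_5$. Condition on the spacings outside $I_1\cup I_3\cup I_5$, on all the $\omega_i$, and on the two sums $S_1+\alpha S_3$ and $S_5+(1-\alpha)S_3$. One variable $t=S_3$ remains. The statistics of the other windows are fixed, and $f_I$ equals $t$ plus a constant.

The spacings are affine in $t$. The change of variables on block $I_b$ has Jacobian $S_b^{\ell-1}$. So $t$ has the log-concave density $q\propto(S_1S_3S_5)^{\ell-1}e^{-\phi(t)}$, where $\phi$ is the restriction of $\Phi$ and
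\[
\phi'(t)=\bar p_3-\alpha\bar p_1-(1-\alpha)\bar p_5 .
\]
By the choice of $\alpha$, this expression vanishes for affine sequences $p$. Step 2 then gives $|\phi'|\le5\ell\kappa_I$, so $\E|\phi'|\le C\ell^2/n$. Also, integrating by parts in $S_b$ with the $\omega_i$ and the spacings outside $I_b$ fixed, we get
\[
(\ell-1)\,\E[1/S_b]=\E\bar p_b\le\E p_*\le2n .
\]
Apply Lemma \ref{lem:oneD} conditionally and take expectations:
\[
\E\|q\|_\infty\le C\Big(\frac{\ell^2}{n}+\frac n{\sqrt\ell}\Big)\le Cn^{3/5}.
\]
Normalizing $f_I$ multiplies this bound by $\sqrt{2/(\ell+1)}$. So \eqref{eq:criterion} holds with $1/\rho=Cn^{1/5}$.
\end{proof}

\section{A dichotomy for finite orthogonal groups}\label{sec:groups}

In this section $d$ exceeds a universal constant, and $L=\log d$. We show that every finite irreducible group has a subgroup of small index that either fixes many small subspaces, or permutes them as an alternating group. The numerical exponents are not optimized.

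We use two consequences of the classification of finite simple groups, and the Jordan--Schur theorem.
\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item\label{G1} A finite quasisimple group with a faithful irreducible complex representation of degree at most $d$ either has order at most $\exp(CL^2)$, or is a central extension of an alternating group. This follows from the degree bounds of \cite{LS}.
\item\label{G2} Let $K$ be a primitive permutation group of degree $q>24$. Either $|K|\le q^{1+\log_2q}$, or $\Alt_t^u\le K\le\Sym_t\wr\Sym_u$ acts on the $u$-tuples of $v$-subsets of $\set t$, where $1\le v\le t/2$ and $q=\binom tv^u$ \cite[Theorem 1.1]{Maroti}.
\item\label{G3} A finite subgroup of $\mathrm O(s)$ has an abelian normal subgroup of index at most $\exp(Cs^3)$ \cite[Section 36]{CR}.
\end{enumerate}

\subsection{Primitive linear groups}

Call an irreducible group $\Gamma\le\mathrm O(V)$ \emph{primitive} if it does not permute the summands of any nontrivial orthogonal decomposition of $V$.

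\begin{lemma}\label{lem:primitive}
Let $\Gamma\le\mathrm O(V)$ be finite and primitive, with $\dim V\le d$. Then one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $\Gamma$ has a cyclic subgroup of index at most $\exp(L^{203})$.
\item A subgroup of index at most $\exp(3L^9)$ permutes $m\ge L^{201}/2$ mutually orthogonal subspaces of dimension $1$ or $2$, and induces $\Alt_m$ on them.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: normal structure.} The real isotypic components of a normal subgroup are orthogonal and are permuted by $\Gamma$, so there is only one. In particular, every complex irreducible constituent of a normal subgroup is faithful.

Let $Z$ be a maximal abelian normal subgroup. It is cyclic, and the real algebra $\mathbb K$ that it spans is $\R$ or $\mathbb C$. Its centralizer $\Gamma_0$ therefore has index at most $2$. By maximality, every abelian normal subgroup of $\Gamma$ contained in $\Gamma_0$ lies in $Z$.

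Let $\mathbf F$ be the Fitting subgroup of $\Gamma_0$. Its center is $Z$. If $\mathbf F$ had nilpotency class $j\ge3$, term $j-1$ of its lower central series would be abelian, normal in $\Gamma$ and not central in $\mathbf F$. This is impossible, so $\mathbf F/Z$ is abelian. Then $[\mathbf F:Z]$ is the square of the degree of a faithful irreducible character \cite[Theorem 2.31]{Isaacs}, and so is at most $d^2$.

Let $E_1,\dots,E_b$ be the components of $\Gamma_0$. They commute with each other and with $\mathbf F$. The product $\mathbf FE_1\cdots E_b$ contains its centralizer in $\Gamma_0$ \cite[Section 31]{Asch}, so this centralizer is $Z$. An irreducible constituent of $E_1\cdots E_b$ is a tensor product of faithful irreducible representations of the $E_i$. Thus $b\le\log_2d$, and \ref{G1} applies to each $E_i$.

Call $E_i$ \emph{large} if it is a central extension of $\Alt_{n_i}$ with $n_i\ge L^3$. Faithful representations of the double cover have degree at least $2^{\lfloor(n_i-2)/2\rfloor}>d$ \cite{Schur}. So a large component is $\Alt_{n_i}$ itself, and $n_i\le d+1$. Let $A$ be the direct product of the large components. Let $\Sigma$ be the product of $\mathbf F$ and the other components. Then
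\[
M:=[\Sigma:Z]\le d^2\exp(CL^4\log L)\le\exp(L^{9/2}).
\]
The number of automorphisms of $\Sigma$ that fix $Z$ pointwise is at most
\[
|\mathrm{Aut}(\Sigma/Z)|\cdot|\mathrm{Hom}(\Sigma/Z,Z)|\le M^{1+\log_2M}.
\]
Also $|\mathrm{Out}(A)|\le2^bb!$. The kernel of $\Gamma_0\to\mathrm{Aut}(\Sigma)\times\mathrm{Out}(A)$ is $ZA$, because the centralizer of $\Sigma A$ is $Z$. Hence
\[
[\Gamma:ZA]\le\exp(2L^9).
\]
If every large component has $n_i<L^{201}$, then $[\Gamma:Z]\le\exp(L^{203})$, which is (i). So assume that $E_1$ is large and $n_1\ge L^{201}$.

\emph{Step 2: a permutation module.} We use the standard representation theory of $\Sym_n$ and $\Alt_n$ \cite{JK}. Let $\bigotimes_i\tau_i$ be an irreducible constituent of $A$ in $V\otimes_{\mathbb K}\mathbb C$. Each $\tau_i$ is nontrivial. It occurs in a Specht module $S^\mu$ of dimension at most $2d$, where $\mu$ is a partition of $n_i$. Replacing $\mu$ by its conjugate $\mu'$ if necessary, assume $\mu_1\ge\mu_1'$.

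The diagram of $\mu$ contains $(j,j)$ for $j=\mu_2$, and $(j,1^{j-1})$ for $j=\mu_1'$. Each of these has at least $2^{j-1}$ standard tableaux. Hence $\mu_2,\mu_1'\le\log_2(4d)$, and
\[
m_i:=\mu_1\ge n_i-3L^2 .
\]
In particular $\mu\ne\mu'$. So $\tau_i$ is the whole restriction of $S^\mu$, and it is defined over $\R$. Since $\mu$ contains $(m_i,1)$, the branching rule shows that the restriction of $\tau_i$ to $\Alt_{m_i}$ contains the natural permutation module, and hence a nonzero fixed vector.

Let $A'=\prod_i\Alt_{m_i}$. Take the permutation module in the first tensor factor and fixed vectors in the others. This gives a copy of $\mathbb K^{m_1}$ in $V$, on which $\Alt_{m_1}$ permutes a basis and the other factors act trivially. Equivalent orthogonal or unitary representations are isometrically equivalent, so we may take this basis orthonormal. The group $ZA'$ permutes the $\mathbb K$-lines through the basis vectors and induces $\Alt_{m_1}$. Since $[A:A']\le(d+1)^{3L^2b}\le\exp(CL^4)$, we obtain (ii).
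\end{proof}

\subsection{Irreducible groups}

\begin{proposition}\label{prop:dichotomy}
Let $G\le\mathrm O(d)$ be finite and irreducible. There are an integer $k\in[L,L^C]$, a subgroup $H$ of index at most $k^{2k}$, and mutually orthogonal nonzero subspaces $W_1,\dots,W_m$ of dimension at most $k$, such that one of the following holds.
\begin{enumerate}[label=(\Alph*)]
\item $m=k$, and $H$ preserves each $W_i$.
\item $m\ge k^{20}$, and $H$ permutes the $W_i$, inducing $\Alt_m$ or $\Sym_m$.
\end{enumerate}
\end{proposition}

\begin{proof}
Start with $V_0=\R^d$ and $G_0=G$. If $G_{j-1}$ is not primitive on $V_{j-1}$, choose a nontrivial orthogonal decomposition that it permutes, with as few summands as possible. The permutation action on the summands is then transitive and primitive. Let $V_j$ be one summand and $G_j$ its stabilizer, which is irreducible on $V_j$. The process stops at a primitive pair $(G_r,V_r)$. For each $j$ we have $[G:G_j]=d/\dim V_j\le d$, and the images of $V_r$ under $G_j$ form an orthogonal decomposition of $V_j$. Put $T=\lceil L^{204}\rceil$.

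Suppose first that $\dim V_r\ge T$. Apply Lemma \ref{lem:primitive} to the image of $G_r$ in $\mathrm O(V_r)$, and take preimages. A cyclic group splits $V_r$ into invariant lines and planes, so case (i) gives (A) with $k=\lceil L^{203}\rceil$. Case (ii) gives (B) with $k=\lceil L^{10}\rceil$.

Now suppose that $\dim V_r<T$. Choose $j$ with $\dim V_j<T^2\le\dim V_{j-1}$. Let $K$ be the primitive permutation group that $G_{j-1}$ induces on the $q$ images of $V_j$.
\begin{itemize}
\item Case 1: $q<T^{43}$. Then $V_{j-1}$ is the sum of $k$ images of $V_r$, with $T\le k\le T^{45}$. The subgroup preserving each of them has index at most $d\cdot k!\le k^{2k}$ in $G$. This is (A).

\item Case 2: $q\ge T^{43}$ and $\log|K|\le T^{42}$. The kernel of $G_{j-1}\to K$ gives (A), with $k=T^{42}$ and any $k$ images of $V_j$.

\item Case 3: $q\ge T^{43}$ and $\log|K|>T^{42}$. Since $q\le d$, the second alternative of \ref{G2} holds, with $u\le\log_2d$ and therefore $t\ge T^{41}$. Fix a $(v-1)$-set $J$ and $v$-sets $J_2,\dots,J_u$, and let
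\[
\Omega=\{(J\cup\{i\},J_2,\dots,J_u):i\notin J\}.
\]
Each image of $\Omega$ under $K$ is determined by any two of its points, so there are at most $q^2$ images. The stabilizer $H$ of $\Omega$ in $G_{j-1}$ thus has index at most $d^3$ in $G$. It induces at least the alternating group on $\Omega$, and $|\Omega|\ge t/2\ge T^{40}$. This is (B) with $k=T^2$.\qedhere
\end{itemize}
\end{proof}

\subsection{Alternating actions on blocks}

In case (B), an element that permutes the blocks may also rotate them. The next lemma puts these rotations in a normal form.

\begin{lemma}\label{lem:untwist}
Let a finite orthogonal group $\Gamma$ on $W_1\oplus\dots\oplus W_m$ permute the orthogonal summands, inducing $\Alt_m$ or $\Sym_m$. Let $s=\dim W_i$, assume $m\ge Cs^3$, and put $n=m-2$. There are isometric identifications $W_i\cong\R^s$, a finite group $K\le\mathrm O(s)$, and a subgroup $\Gamma'$ of index at most $m^2$ that preserves $W_1\oplus\dots\oplus W_n$, such that on this space:
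\begin{enumerate}[label=(\roman*)]
\item the image of $\Gamma'$ contains $K^n$ and all permutations of the $n$ blocks;
\item every element of $\Gamma'$ acts as $(x_i)_i\mapsto(h_i\,b\,x_{\sigma(i)})_i$, for some $h_i\in K$, $b\in\mathrm O(s)$ and $\sigma\in\Sym_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
After passing to a subgroup of index at most $2$, we may assume that $\Gamma$ induces $\Alt_m$. By \ref{G3} there is $r_0$ with $5\le r_0\le Cs^3$ such that no finite subgroup of $\mathrm O(s)$ has a quotient $\Alt_r$ with $r\ge r_0$. We take $m\ge2r_0$.

For $I\subseteq\set m$, let $\Gamma_I$ consist of the elements that are the identity on $W_i$ for all $i\notin I$. We claim that $\Gamma_I$ induces the alternating group of $I$ whenever $|I|\ge r_0$. This is true for $I=\set m$. Suppose it holds for some $I$ with $|I|>r_0$, and let $i\in I$. The stabilizer of $W_i$ in $\Gamma_I$ maps onto the alternating group of $I\setminus\{i\}$. The kernel of its action on $W_i$ is $\Gamma_{I\setminus\{i\}}$. The image of this kernel in the alternating group is normal, and it is nontrivial by the choice of $r_0$. By simplicity it is the whole group, which proves the claim.

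Next we use the classical commutator construction of a $3$-cycle. Choose sets $I\ni2$ and $I'\ni3$ of size $r_0$ with $I\cap I'=\{1\}$. Choose $g\in\Gamma_I$ and $g'\in\Gamma_{I'}$ with $gW_1=W_2$ and $g'W_1=W_3$. A direct check shows that $\tau=gg'g^{-1}g'^{-1}$ acts by
\[
w\mapsto gw\mapsto g'w\mapsto w\qquad(w\in W_1),
\]
and is the identity on the other blocks. For each $j\ge3$, pick $g_j\in\Gamma_{\{3,\dots,m\}}$ with $g_jW_3=W_j$. Identify $W_1$ with $W_2$ through $g$, and with $W_j$ through $g_jg'$. Then $g_j\tau g_j^{-1}$ is the pure block permutation $(1\,2\,j)$. These cycles generate $\Alt_m$. Hence $\Gamma=B\rtimes\Alt_m$, where $B\le\mathrm O(s)^m$ and $\Alt_m$ acts by pure block permutations.

Let $K$ be the group of all $h$ such that $B$ contains an element of the form $(h,1,\dots,1,*,*)$. Conjugating by $(1\,i)(m-1\ m)$ shows that position $i$ gives the same group, for each $2\le i\le n$. Let $\Gamma'$ be the stabilizer of $\{m-1,m\}$. Then (i) holds.

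For (ii), take $\mathbf b=(b_1,\dots,b_m)\in B$ and $i\le n$. Let $\mathbf b'$ be its conjugate by the $3$-cycle on $\{i,m-1,m\}$ that moves position $m$ to position $i$. Among its first $n$ entries, $\mathbf b\mathbf b'^{-1}$ has $b_ib_m^{-1}$ in position $i$ and the identity elsewhere. So $b_i\in Kb_m$, and (ii) holds with $b=b_m$.
\end{proof}

\section{Maximal improvement of $P_{da}$ over $P$}\label{sec:main}

We now combine the two preceding sections.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $\pi$ be a log-concave probability density on $\R^d$, and let $G$ be a finite group of isometries preserving $\pi$. Then
\[
R(\pi,G)\le C\min\{a(G),d\}^{2/5}(1+\log d)^C .
\]
The same bound holds for $\gamma(P_{da}(G,\nu))/\gamma(P)$, for every Langevin kernel $P=P_t$ and every $\nu$.
\end{theorem}

\begin{proof}
By \ref{F4} and Proposition \ref{prop:gain}, it suffices to bound $\lambda_G(\pi)\|\Cov\pi\|$. By Lemma \ref{lem:reduce} we may take $\pi$ regular and isotropic, and $G$ irreducible. By Proposition \ref{prop:compact} we may take $d$ large. Let $k$, $H$ and $W_1,\dots,W_m$ be given by Proposition \ref{prop:dichotomy}. Write $x_i$ for the projection of $x$ onto $W_i$.

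\emph{Case (A).} Let $F(x)=(|x_1|,\dots,|x_k|)$. Apply Lemma \ref{lem:radial} to the marginal on $\bigoplus_iW_i$, whose dimension is at most $k^2$. By \eqref{eq:criterion}, $F(X)$ is $ck^{-2}$-diffuse. Since $F$ is $H$-invariant, Lemma \ref{lem:cover} applies with right coset representatives of $H$. It gives $\lambda_G\le Ck^{12}\le CL^C$.

\emph{Case (B).} Here $s=\dim W_i\le k$ and $m\ge k^{20}$. Apply Lemma \ref{lem:untwist} to the action of $H$ on $\bigoplus_iW_i$, and let $H'\le H$ be the preimage of $\Gamma'$. The law of $(X_1,\dots,X_n)$ is invariant under $K^n$ and under block permutations. Choose a unit vector $v\in\R^s$ whose stabilizer in $K$ is trivial. Put
\[
\varphi(w)=\max_{h\in K}\ip{hw}v,\qquad Y_i=\varphi(X_i).
\]
The function $\varphi$ is $1$-Lipschitz and $K$-invariant, and $Y$ is exchangeable.

The vector $Y$ is also log-concave. Indeed, $\mathcal C=\{w:\varphi(w)=\ip wv\}$ is a convex cone whose images under $K$ partition $\R^s$ up to a null set. By $K^n$-invariance, conditioning on $(X_1,\dots,X_n)\in\mathcal C^n$ does not change the law of $Y$. The conditioned law of $(X_1,\dots,X_n)$ is log-concave, and $Y$ is a linear function on $\mathcal C^n$.

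Next we bound $\Delta=\E|Y_1-Y_2|$ from below. Apply Lemma \ref{lem:radial} to $(X_1,X_2)\in\R^{2s}$, with $X_1=r\omega$. Given $\omega$ and $X_2$, we have $Y_1=r\varphi(\omega)$. So the conditional mean of $|Y_1-Y_2|$ is at least $|\varphi(\omega)|/(4\|q\|_\infty)$. By Cauchy--Schwarz,
\[
\big(\E|\varphi(\omega)|^{1/2}\big)^2\le4\Delta\,\E\|q\|_\infty\le Cs\Delta .
\]
By \ref{F1} and Markov's inequality, both $\ip{X_1}v\ge1/10$ and $|X_1|\le3\sqrt s$ hold with probability at least $1/e-1/10-1/9>0$. On this event $\varphi(\omega)\ge1/(30\sqrt s)$. Hence $\Delta\ge cs^{-3/2}$.

Since $cn^{1/5}\ge k^3$ for large $d$, Proposition \ref{prop:order} provides at least $k':=k^3$ unit vectors $u_j$. Define
\[
F_j(x)=\big\langle u_j,(\varphi(x_1),\dots,\varphi(x_n))^\uparrow\big\rangle,\qquad j\in\set{k'}.
\]
These functions are $1$-Lipschitz, and $F(X)$ is $\rho$-diffuse with $\rho=ck^{-3/2}n^{-1/5}$.

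It remains to cover the translates of $F$. For $h\in H'$, fix $b(h)\in\mathrm O(s)$ as in Lemma \ref{lem:untwist}(ii). The value of $F$ is unaffected by $K^n$ and by block permutations, so
\[
\|F(hx)-F(h'x)\|_\infty\le\|b(h)-b(h')\|\,|x|\qquad(h,h'\in H').
\]
A maximal $(1/d)$-separated subset of $\{b(h):h\in H'\}$ has at most $(3d)^{s^2}$ elements. Multiply corresponding elements of $H'$ by right coset representatives of $H'$ in $G$. Using $\log d\le k$, we obtain
\[
N\le k^{2k}\,m^2\,(3d)^{k^2}\le(k')^{2k'}
\]
elements $g_i$ such that each $F(gx)$ is within $|x|/d$ of some $F(g_ix)$, with $i$ independent of $x$. Since $n\le d$ and $k\le L^C$, we have $1/d\le\rho/(1536(k')^3\sqrt d)$ for large $d$. So Lemma \ref{lem:cover} applies, and
\[
\lambda_G\le C(k')^8/\rho^2\le Ck^{27}m^{2/5}.
\]
Finally, $m\le\min\{a(G),d\}$.
\end{proof}

The monotonicity in \cite[Corollary 3.2]{CW} says that a larger group never does worse. The next corollary limits how much better it can do.

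\begin{corollary}[Order and structure of the group]\label{cor:size}
Under the assumptions of Theorem \ref{thm:main},
\[
R(\pi,G)\le C(\log2|G|)^{2/5}(1+\log d)^C .
\]
If $G$ is solvable, then $R(\pi,G)\le C(1+\log d)^C$.
\end{corollary}

\begin{proof}
We have $a(G)!\le2|G|$, so $a(G)\le C\log2|G|$. A solvable group has $a(G)\le4$.
\end{proof}

\section{Examples and applications}\label{sec:examples}

\subsection{A target on which the symmetric group gains $n^{2/5}$}

The proof of Proposition \ref{prop:order} suggests what an extremal target should look like. It should pin the local averages of the order statistics on windows of length $n^{4/5}$, as strongly as convexity allows.

\begin{theorem}\label{thm:example}
Let $2\le n\le d$, and let $\Sym_n$ permute the first $n$ coordinates of $\R^d$. There is an $\Sym_n$-invariant log-concave density $\pi$ on $\R^d$ with $R(\pi,\Sym_n)\ge cn^{2/5}$.
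\end{theorem}

\begin{proof}
Since $R\ge1$, we may take $n$ large. We first construct an exchangeable log-concave vector $Y\in\R^n$ with
\begin{equation}\label{eq:goal}
\E|Y_1-Y_2|\ge1/6,\qquad\|\Cov Y^\uparrow\|\le Cn^{-2/5}.
\end{equation}

\emph{Step 1: the potential.} Let $\ell=\lceil n^{4/5}\rceil$ and $\beta=\ell^2/(4n)$. Split $\set n$ into $M=\lfloor n/\ell\rfloor$ intervals $I_j$ with lengths in $[\ell,2\ell]$. Let $\theta_j$ be the probability vector proportional to $i\mapsto\operatorname{dist}(i,\mathbb Z\setminus I_j)$. Its increments are at most $4/\ell^2$ in absolute value. Let $\psi(t)=\sqrt{1+t^2}$. For $\xi\in\R^M$, define
\[
\Phi_\xi(y)=\frac1n\sum_{i<i'}|y_i-y_{i'}|+n(y_n^\uparrow-y_1^\uparrow)+\sum_{j=1}^M\psi(T_j),
\qquad T_j=\beta\ip{\theta_j}{y^\uparrow}-\xi_j .
\]
This function is symmetric, and $e^{-\Phi_\xi}$ is integrable.

It is also convex. The first sum equals $\sum_i\frac{2i-n-1}{n}y_i^\uparrow$, whose coefficients increase in steps of $2/n$. We have $\psi(t)=\max_{|r|\le1}(rt+\sqrt{1-r^2})$. For $r\in[-1,1]^M$, the increments of $\beta\sum_jr_j\theta_j$ are at most $8\beta/\ell^2=2/n$ in absolute value. So $\Phi_\xi$ is a supremum of functions $\ip w{y^\uparrow}+\text{const}$ with $w$ nondecreasing. By the rearrangement inequality, each of these is a maximum of affine functions of $y$.

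\emph{Step 2: centering.} The integral $\int e^{-\Phi_\xi}$ does not change when a multiple of $\mathbf 1$ is added to $\xi$. On $\{\xi_1=0\}$ it tends to $0$ at infinity, by dominated convergence. So it has a global maximizer $\xi$. Let $\Phi=\Phi_\xi$, and let $Y$ have density proportional to $e^{-\Phi}$. Differentiating in $\xi_j$ gives $\E\psi'(T_j)=0$. We claim that
\begin{equation}\label{eq:moment}
\E[1/\psi''(T_j)]=\E\psi(T_j)^3\le C .
\end{equation}
On the cone of sorted vectors, $T_j$ is affine and $\Phi-\psi(T_j)$ is convex. So $T_j$ has a density $q=e^{-\psi}h$ with $h$ log-concave. The function $h$ is nonincreasing in $|t|$ on one of the two half-lines, say on $[0,\infty)$. Then $\Prob(T_j\ge0)\le e\|q\|_\infty$. The identity $\E\psi'(T_j)=0$ gives $\Prob(T_j\le-1)\le\sqrt2\,\Prob(T_j\ge0)$. Hence
\[
1\le(e+1+\sqrt2e)\|q\|_\infty\le8\|q\|_\infty ,
\]
and $\Var T_j\le64$ by \ref{F1}. If $\E T_j\ge25$, then $\Prob(T_j\ge1)\ge8/9$ and $\E\psi'(T_j)>0$, a contradiction. In the same way $\E T_j>-25$. The moment comparison in \ref{F1} now proves \eqref{eq:moment}.

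\emph{Step 3: spacings.} Use $y_1^\uparrow$ and $D_i=y_{i+1}^\uparrow-y_i^\uparrow$ as coordinates on the sorted cone. Then
\[
\Phi=\sum_{i=1}^{n-1}\Big(n+\frac{i(n-i)}n\Big)D_i+\sum_j\psi(T_j).
\]
The derivative of the last sum in $D_i$ has absolute value at most $M\beta\le n/2$. So $n/2\le\partial\Phi/\partial D_i\le2n$. Integration by parts gives $\E[D_i\,\partial\Phi/\partial D_i]=1$, and therefore $1/(2n)\le\E D_i\le2/n$. The formula $\E|Y_1-Y_2|=\binom n2^{-1}\sum_ii(n-i)\E D_i$ gives the first half of \eqref{eq:goal}.

\emph{Step 4: covariance.} Write $D_i=|\zeta_i|^2$ with $\zeta_i\in\R^2$. Let $\Psi(y_1^\uparrow,\zeta)$ be $\Phi$ in these variables. The map $\zeta_i\mapsto|\zeta_i|^2$ sends planar Lebesgue measure to a multiple of Lebesgue measure on $[0,\infty)$. So the density proportional to $e^{-\Psi}$ on $\R^{2n-1}$ induces the law of $Y^\uparrow$.

Consider a tangent vector $(\dot y_1,\dot\zeta)$. It induces the variation $\dot y$ of $y^\uparrow$ with $\dot y_{i+1}-\dot y_i=2\ip{\zeta_i}{\dot\zeta_i}$. The Hessian of $\Psi$ in this direction is
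\[
\mathcal H=2\sum_i\frac{\partial\Phi}{\partial D_i}|\dot\zeta_i|^2+\beta^2\sum_j\psi''(T_j)\ip{\theta_j}{\dot y}^2
\ge n|\dot\zeta|^2+\beta^2\sum_j\psi''(T_j)\ip{\theta_j}{\dot y}^2 ,
\]
which is positive definite. Let $S_j$ be the sum of the spacings $D_i$ with $i,i+1\in I_j$, and let $\dot\zeta^{(j)}$ collect the corresponding $\dot\zeta_i$. For $i\in I_j$,
\[
|\dot y_i|\le|\ip{\theta_j}{\dot y}|+2\sqrt{S_j}\,|\dot\zeta^{(j)}| .
\]
Let $u$ be a unit vector and $U_j=\sum_{i\in I_j}|u_i|$, so that $\sum_jU_j^2\le2\ell$. By Cauchy--Schwarz,
\[
\ip u{\dot y}^2\le\mathcal H\cdot\sum_jU_j^2\Big(\frac1{\beta^2\psi''(T_j)}+\frac{4S_j}n\Big).
\]
Thus the last sum bounds $\ip{(\nabla^2\Psi)^{-1}\nabla f}{\nabla f}$ for $f=\ip u{y^\uparrow}$. Using \ref{F3}, \eqref{eq:moment} and $\E S_j\le4\ell/n$, we get
\[
\Var\ip u{Y^\uparrow}\le C\Big(\frac{n^2}{\ell^3}+\frac{\ell^2}{n^2}\Big)\le Cn^{-2/5}.
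\]
This proves \eqref{eq:goal}.

\emph{Step 5: conclusion.} Let $\pi$ be the law of $(Y,Z)$, where $Z\sim\mathcal N(0,n^{-2/5}I_{d-n})$ is independent of $Y$. The test function $x_1-x_2$ gives $\lambda(\pi)\le72$. An invariant function has the same variance and energy under $\pi$ as under the law of $(Y^\uparrow,Z)$. That law is log-concave, and its covariance has norm at most $Cn^{-2/5}$. By \ref{F4}, $\lambda_{\Sym_n}(\pi)\ge cn^{2/5}$.
\end{proof}

We have $a(\Sym_n)=n$ and $\log|\Sym_n|\le n\log d$. So Theorem \ref{thm:main} and Corollary \ref{cor:size} are attained up to powers of $\log d$, for every $n\le d$. For the full symmetric group there is no logarithmic loss.

\begin{corollary}
Over exchangeable log-concave densities on $\R^d$,
\[
cd^{2/5}\le\sup_\pi R(\pi,\Sym_d)\le Cd^{2/5}.
\]
\end{corollary}

\begin{proof}
Only the upper bound for large $d$ remains. If $\mathbf 1$ is a top eigenvector of $\Cov\pi$, the test function $\sum_ix_i$ gives $\lambda_{\Sym_d}\le1/\|\Cov\pi\|$. Otherwise $\|\Cov\pi\|=\frac12\Var(X_1-X_2)\le C(\E|X_1-X_2|)^2$, by \ref{F1}. A $\rho$-diffuse real variable has variance at least $c\rho^2$, by \eqref{eq:smallball} and Chebyshev's inequality. So the function $\ip{u_1}{x^\uparrow}$ of Proposition \ref{prop:order} gives $\lambda_{\Sym_d}\le Cd^{2/5}/\|\Cov\pi\|$. In both cases we conclude by \ref{F4}.
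\end{proof}

\subsection{The rotation group on the ball}

Let $d\ge2$ and let $\pi$ be uniform on the unit ball. A coordinate function gives $\lambda(\pi)\le d+2$. The $\mathrm{SO}(d)$-invariant functions are the radial ones. The radius has a log-concave density with variance $d/((d+1)^2(d+2))$. By \ref{F1},
\[
R(\pi,\mathrm{SO}(d))\ge\frac{(d+1)^2}{12d}\ge\frac d{12}.
\]
So Proposition \ref{prop:compact} has the right order. By Theorem \ref{thm:main}, finite groups fall short of this gain by a factor of at least $d^{3/5-o(1)}$, even when the invariant log-concave target is chosen to suit the group.

\subsection{The proximal sampler}

The upper bounds also apply to a standard discrete-time Gibbs sampler. Given $x$, draw $y\sim\mathcal N(x,hI)$, and then draw $x'$ from the density proportional to $\pi(x')e^{-|x'-y|^2/(2h)}$. Let $P$ be the resulting kernel.

\begin{proposition}
Let $\pi$ be log-concave and invariant under a compact group $G$ of isometries. For every $h>0$ and every $\nu$, the proximal sampler satisfies $\gamma(P_{da}(G,\nu))\le2R(\pi,G)\,\gamma(P)$.
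\end{proposition}

\begin{proof}
The conditional law of $x'$ given $y$ is $(1/h)$-strongly log-concave. So for invariant $f$,
\[
\ip{(I-P_{da})f}{f}_\pi=\ip{(I-P)f}{f}_\pi=\E\Var(f(x')\mid y)\le h\int|\nabla f|^2d\pi .
\]
Hence $\gamma(P_{da})\le\min\{1,h\lambda_G\}\le R(\pi,G)\min\{1,h\lambda\}$. On the other hand, $\|P\|_{2\to2}\le(1+h\lambda)^{-1}$ by the $\chi^2$ contraction in \cite[Theorem 4]{CCSW}. So $\gamma(P)\ge\frac12\min\{1,h\lambda\}$.
\end{proof}

\end{document}
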